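# A short proof that Transductive Support Vector Machines form violator spaces

Claude

*Autonomous unpublished manuscript*

Esposito and Martin proposed to treat the transductive support vector machine (*TSVM*) as a violator space, so that Clarkson's sampling method can compute its global optimum. This paper proves their structural theorem from one inclusion between sets of optimal solutions. The proof covers every kernel and both linear and quadratic losses, and it uses no duality, incremental training, uniqueness assumption or tie-breaking rule. The running time bound in terms of the combinatorial dimension follows, with any exact solver as a subroutine. Two assertions of the original paper need correction: the optimal cost alone can fail locality when optima are tied, and the combinatorial dimension is not bounded by the number of support vectors. We give counterexamples to both and prove a valid bound in terms of support vectors.

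**Keywords:** Transduction, Support Vector Machine, Violator Spaces, LP-type Problems, Random Sampling

## 1. Introduction

Many geometric optimization problems can be solved by repeatedly optimizing over a small random sample of the constraints. The method of Clarkson (1995) does this for linear programs, raising the sampling weight of every constraint that the current solution fails. Gärtner, Matoušek, Rüst, and Škovroň (2008) showed that its analysis needs only two axioms, which define a violator space. Brise and Gärtner (2011) later simplified the algorithm in that setting.

A *TSVM* (Vapnik, 1995) seeks a large margin classifier for partly labeled data, and the choice of the missing labels makes the problem non convex. The main theorem of Esposito and Martin (2014, Proposition 4.1) states that it is nevertheless an LP-type problem, and hence a violator space. They note that adding constraints cannot lower the cost. They then derive this again, together with a violation test, by following the dual solution through incremental training, with block matrix inversions and a case analysis of the support vectors. Their proof of locality assumes that equal costs mean equal solutions.

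The closest general argument is the concrete LP-type construction of Gärtner et al. (2008, Section 2.1), from which we take the view of constraints as subsets of one fixed space. That construction needs a linear order on solutions with a least element in each feasible set, and a solver that finds this element. For a *TSVM* even the lexicographic order needs repair, because the optimal offsets may be unbounded. We avoid ordering solutions altogether: a constraint is a violator if it cuts off *some* optimal solution. De Loera, Petrović, and Stasi (2016) use a similar definition for solution sets of polynomial equations. With this choice the theorem reduces to one short lemma.

Sections 3 and 4 contain the whole proof of the main theorem, and Section 5 derives the algorithm. Section 6, on which neither depends, examines the original formulation. In particular, it shows that the advertised running time in terms of the support vectors of the optimum is false for the sampling algorithm, and it gives a version that is true.

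## 2. Violator spaces and LP-type problems

We use the definitions of Gärtner et al. (2008), but none of their theorems.

**Definition 1:** Let $H$ be finite, $(W,\le)$ linearly ordered, and $\omega:2^H\to W$. Then $(H,\omega,W,\le)$ is an *LP-type problem* if, for all $F\subseteq G\subseteq H$ and $h\in H$:

- **Monotonicity:** $\omega(F)\le\omega(G)$.
- **Locality:** $\omega(F)=\omega(G)<\omega(G\cup\{h\})$ implies $\omega(F)<\omega(F\cup\{h\})$.

Its *violator mapping* sends $G$ to $\{h:\omega(G)<\omega(G\cup\{h\})\}$. A *basis* of $G$ is a minimal subset of $G$ with the same weight. The *combinatorial dimension* is the largest size of a basis.

**Definition 2:** A pair $(H,V)$ with $V:2^H\to2^H$ is a *violator space* if, for all $F\subseteq G\subseteq H$:

- **Consistency:** $G\cap V(G)=\emptyset$.
- **Locality:** $G\cap V(F)=\emptyset$ implies $V(F)=V(G)$.

## 3. Transductive Support Vector Machines

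Let $\mathbf x_1,\dots,\mathbf x_n$ be the data and $\varphi$ a feature map into a Hilbert space. The index set $H=\{1,\dots,n\}$ splits into a set $\mathcal L$ of $l$ points with labels $y_h=\pm1$ and a set $\mathcal U$ of $u$ unlabeled points. A *solution* is a triple $z=(\mathbf w,b,\xi)$ with $\xi\in\mathbb R^n_{\ge0}$. Its classifier is $f_z(\mathbf x)=\langle\mathbf w,\varphi(\mathbf x)\rangle+b$, and its cost is

$$I(z)=\tfrac12\|\mathbf w\|^2+C\sum_{h\in\mathcal L}\xi_h^p+C^*\sum_{h\in\mathcal U}\xi_h^p ,$$

where $C,C^*>0$ and $p\in\{1,2\}$. The best label for an unlabeled point is the sign of $f_z$, so *constraint* $h$ reads

$$m_h(z)\ge1-\xi_h,\qquad m_h(z)=\begin{cases}y_hf_z(\mathbf x_h)&h\in\mathcal L,\\ |f_z(\mathbf x_h)|&h\in\mathcal U.\end{cases}\tag{1}$$

For $G\subseteq H$, minimize $I$ subject to the constraints in $G$. Write $c(G)$ for the optimal cost and $S(G)$ for the set of optimal solutions. Slacks outside $G$ vanish at an optimum, so this is exactly the *TSVM* on the points of $G$. All subproblems thus share the same variables and the same objective. For completeness we check that optima exist.

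**Observation 1:** *$S(G)\ne\emptyset$ for every $G\subseteq H$.*

*Proof.* If $G$ does not contain labeled points of both classes, then $\mathbf w=0$, $\xi=0$ and a suitable $b=\pm1$ give a feasible solution of cost zero. Otherwise, restrict $\mathbf w$ to the finite dimensional span of the $\varphi(\mathbf x_h)$. Projection onto it preserves (1) and does not raise the cost. The feasible solutions of cost at most $I(0,0,\mathbf 1)$ form a nonempty closed set. On this set the cost bounds $\mathbf w$ and $\xi$, and one labeled constraint from each class then bounds $b$. The minimum is attained by compactness. $\square$

## 4. The violator space of a *TSVM*

Define

$$V(G)=\{h\in H:\text{some }z\in S(G)\text{ fails constraint }h\},\qquad \omega(G)=\bigl(c(G),\,-|V(G)|\bigr).$$

By definition $G\cap V(G)=\emptyset$. Let $W$ be the set of values of $\omega$, ordered lexicographically. It is finite, hence bounded.

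**Proposition 4.1:** *For every TSVM, $(H,\omega,W,\le)$ is an LP-type problem with violator mapping $V$, and $(H,V)$ is a violator space. The cost $c$ alone is monotone, and it satisfies locality whenever the smaller set $F$ has a unique optimum.*

The last sentence is the formulation of Esposito and Martin, with their implicit uniqueness assumption stated. Example 1 below shows that the assumption cannot be dropped for $c$, whereas the first sentence needs none. Both follow from one lemma.

**Lemma 4.2:** *If $F\subseteq G\subseteq H$, then $\omega(F)\le\omega(G)$, and the following are equivalent:*

$$\text{(a) }\ \omega(F)=\omega(G),\qquad\text{(b) }\ G\cap V(F)=\emptyset,\qquad\text{(c) }\ S(F)=S(G).$$

*Proof.* A solution feasible for $G$ is feasible for $F$. Hence $c(F)\le c(G)$, and

$$c(F)=c(G)\ \Longrightarrow\ S(G)\subseteq S(F)\ \Longrightarrow\ V(G)\subseteq V(F).\tag{2}$$

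This gives $\omega(F)\le\omega(G)$. It also shows that (a) forces $V(F)=V(G)$, a set disjoint from $G$, so (a) implies (b). Under (b), every member of the nonempty set $S(F)$ is feasible for $G$. Then $c(F)=c(G)$ and $S(F)\subseteq S(G)$, which with (2) gives (c). Finally, (c) implies (a) because $S(G)$ determines both $c(G)$ and $V(G)$. $\square$

*Proof of Proposition 4.1.* Monotonicity and consistency have been shown. For $G=F\cup\{h\}$, the equivalence of (a) and (b) says that $V$ is the violator mapping of $\omega$. The two locality axioms assume (a) and (b) respectively. Either gives (c), hence $V(F)=V(G)$, and this proves both axioms.

If $S(F)$ is a single point, then by (2) any superset of $F$ has the same cost as $F$ exactly when it has the same weight. Locality of $c$ at $F$ therefore follows from locality of $\omega$. $\square$

The violation test is read off from (1), since $\xi_h=0$ for $z\in S(G)$ and $h\notin G$.

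**Primitive 1:** (*Violation test*) An optimum $z\in S(G)$ fails a constraint $h\notin G$ exactly when $m_h(z)<1$. Every such $h$ lies in $V(G)$. If the optimum is unique, these are all the elements of $V(G)$.

## 5. The randomized algorithm

### 5.1. Implementation

Assume $u\ge1$. Let $\delta\ge1$ be an integer such that

$$\text{every }R\subseteq\mathcal U\text{ has a subset }B\text{ with }|B|\le\delta\text{ and }\omega(\mathcal L\cup B)=\omega(\mathcal L\cup R).\tag{3}$$

Any upper bound on the combinatorial dimension will do: take for $B$ the unlabeled part of a basis of $\mathcal L\cup R$ and use monotonicity. If all the sets $\mathcal L\cup R$ have unique optima, $\omega$ can be replaced by $c$ in (3).

**Algorithm 1.** Set $\mu(h)=1$ for all $h\in\mathcal U$ and $r=2\delta^2$. Repeat:

1. Draw $r$ points of $\mathcal U$ independently, with probabilities proportional to $\mu$. Let $R$ be the set drawn.
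2. Compute any $z\in S(\mathcal L\cup R)$ by any exact method.
3. Let $D=\{h\in\mathcal U\setminus R:|f_z(\mathbf x_h)|<1\}$.
4. If $D=\emptyset$, return $z$. Otherwise double $\mu(h)$ for every $h\in D$.

### 5.2. Convergence and complexity

**Proposition 5.1:** *Algorithm 1 returns a global optimum after an expected number of at most $1+6\delta(1+\ln u)$ rounds.*

The argument is Clarkson's, in the form given by Brise and Gärtner (2011), and its first step is the sampling lemma of Gärtner and Welzl (2001). We include it to check that the solver may return an arbitrary optimum. Write $\mu(A)=\sum_{h\in A}\mu(h)$.

*Proof.* By Primitive 1, $D$ is the set of constraints that $z$ fails. Also $I(z)\le c(H)$. So if $D=\emptyset$, then $z\in S(H)$.

*The total weight grows slowly.* Let $h_1,\dots,h_r$ be the draws of a round, and let $h_0$ be one more independent draw. Apply (3) to the set of all $r+1$ draws, obtaining $B$. For all but at most $\delta$ indices $j$, the set $R_j=\{h_i:i\ne j\}$ still contains $B$, and then $h_j\notin V(\mathcal L\cup R_j)$ by Lemma 4.2. By symmetry, conditionally on the earlier rounds,

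$$\frac{E[\mu(D)]}{\mu(\mathcal U)}\le\Pr[h_0\in V(\mathcal L\cup R_0)]\le\frac{\delta}{r+1}<\frac1{2\delta}.$$

*Some weight grows quickly.* Apply (3) to $\mathcal U$, obtaining $B^*$ with $S(\mathcal L\cup B^*)=S(H)$. If $D\cap B^*=\emptyset$, then $z$ is feasible for $\mathcal L\cup B^*$ at cost at most $c(H)$, so $z\in S(H)$ and $D=\emptyset$. Thus each round that does not stop doubles a weight in $B^*$.

Let $T$ be the number of rounds, and let $\mu_t$ be the weights after $t$ rounds, frozen on termination. The two facts give

$$2^{t/\delta}\Pr[T>t]\le E[\mu_t(\mathcal U)]\le u\,e^{t/(2\delta)}.$$

Since $\ln2>2/3$, we have $\Pr[T>t]\le u\,e^{-t/(6\delta)}$. Hence

$$E[T]\le1+\int_0^\infty\min\{1,u\,e^{-t/(6\delta)}\}\,dt=1+6\delta(1+\ln u).\qquad\square$$

The expected work is $O(\delta n\log n)$ violation tests and $O(\delta\log n)$ exact calls. Each call needs at most $2^{2\delta^2}$ ordinary *SVMs* on at most $l+2\delta^2$ points. These are the bounds in terms of $\delta$ in Esposito and Martin (2014, Section 5.2).

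## 6. Examples and the role of support vectors

An optimum of a *TSVM* also solves the ordinary *SVM* obtained by fixing its labels. Its *support vectors* are the points with nonzero Lagrange multipliers in that *SVM*. In particular, a point whose constraint holds strictly is not a support vector.

All instances constructed below have the linear kernel and $C=C^*=1$, and they work for both values of $p$. Put $\kappa(g)=2/(g^2+p-1)$.

**Observation 2:** *The SVM on a negative point $\mathbf a$ and a positive point $\mathbf a'$ at distance $g\ge2$ has cost $\kappa(g)$, and its only optimal classifier is*

$$f(\mathbf x)=\kappa(g)\,\bigl\langle\mathbf a'-\mathbf a,\ \mathbf x-\tfrac12(\mathbf a+\mathbf a')\bigr\rangle.$$

*Moreover, $f(\mathbf x)>1$ if $\langle\mathbf a'-\mathbf a,\mathbf x-\mathbf a'\rangle\ge1$, and $f(\mathbf x)<-1$ if $\langle\mathbf a-\mathbf a',\mathbf x-\mathbf a\rangle\ge1$.*

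*Proof.* Put $t=\|\mathbf w\|$. Adding the two constraints gives $\xi+\xi'\ge2-gt$, so the cost is at least $t^2/2+2\max(0,1-gt/2)^p$. This function has minimum $\kappa(g)$, attained only at $t=g\kappa(g)$. Equality also requires $\mathbf w$ to point along $\mathbf a'-\mathbf a$ and both constraints to be tight with $\xi=\xi'$. These conditions give $f$, which attains the bound. The last claims follow by substitution. $\square$

### 6.1. Two examples on the line

Take real points at mutual distances at least 2. Label the leftmost $-1$ and the rightmost $+1$, and leave the others unlabeled. For $G\supseteq\mathcal L$, every labeling of $G$ has a consecutive pair labeled $(-1,+1)$. By Observation 2, the classifier of a consecutive pair satisfies all other constraints of $G$ strictly, with zero slack. Hence $c(G)=\kappa(g)$, where $g$ is the widest gap in $G$, and the optimal classifiers are exactly those of the widest gaps.

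**Example 1:** (*The cost alone can fail locality.*) Use the points $-4,-2,0,2,4$, with $F=\{-4,0,4\}$, $G=F\cup\{-2\}$ and $h=2$. Then

$$c(F)=c(G)=c(F\cup\{h\})=\kappa(4)<\kappa(2)=c(G\cup\{h\}).$$

**Example 2:** (*Support vectors do not bound the dimension.*) Use the $n$ points $0,3,5,7,\dots,2n-1$. The optimum is unique, and its support vectors are $0$ and $3$. Deleting any unlabeled point opens a gap of length at least 4 and strictly lowers the cost. Every basis of $H$ therefore contains all $n-2$ unlabeled points, however ties are treated.

Moreover, a sample $R\ne\mathcal U$ never yields the optimal classifier, because its widest gap exceeds 3. So neither Algorithm 1 nor the algorithm of Esposito and Martin solves this instance without passing the entire data set to the exact solver.

### 6.2. Complexity in terms of support vectors

A running time exponential only in the number of support vectors is possible when a bound on that number is supplied.

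**Proposition 6.1:** *Given $s$ such that some optimum has at most $s$ support vectors, a global optimum can be found by solving at most $(2n+1)^s$ SVMs on at most $s$ points, with polynomial additional work for each.*

*Proof.* Solve the *SVM* for every set of at most $s$ points and every admissible labeling of that set. Each has a unique optimal $\mathbf w$, by strict convexity in $\mathbf w$. Keeping this $\mathbf w$, put $\xi_h=\max(0,1-m_h)$ for all $h\in H$ and minimize the cost over $b$. As a function of $b$, the cost is piecewise polynomial of degree at most 2, with at most $3n$ breakpoints. Return the cheapest of the resulting feasible solutions.

Deleting constraints with zero multipliers preserves the *KKT* conditions of a convex *SVM*. The labeled support set of the promised optimum therefore yields its vector $\mathbf w$, so one candidate is globally optimal. $\square$

Without a supplied bound, no exact method is likely to achieve this, even for $s=2$. Karnin et al. (2012) proved hardness for the related furthest hyperplane problem. The reduction below also controls the number of support vectors.

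**Proposition 6.2:** *Unless $\mathrm{NP}=\mathrm{ZPP}$, no randomized algorithm that is always correct on all TSVM instances runs in expected polynomial time on those having a unique optimum with two support vectors.*

*Proof.* Take a graph on $\{1,\dots,m\}$ with at least one edge and an integer $1\le k\le m$. Let $\tau$ be the minimum size of a vertex cover. Deciding whether $\tau\le k$ is NP-complete (Karp, 1972). Put

$$\mathbf a=-5(k+1)\mathbf 1\in\mathbb R^m,\qquad\Delta=\|\mathbf a\|^2+p-1,\qquad\kappa=2/\Delta,\qquad M=\lfloor\sqrt{k\Delta}\rfloor+1.$$

Label $\mathbf a$ negative, and label $M(\mathbf e_i+\mathbf e_j)$ positive for each edge $ij$. The unlabeled points are $\mathbf 0$ and $M\mathbf e_1,\dots,M\mathbf e_m$. By Observation 2 for the pair $\mathbf a,\mathbf 0$, the best solution labeling $\mathbf 0$ positive is unique, costs $\kappa$, and has two support vectors.

Suppose $\tau\le k$. Take $b=-1$, and set $w_i=2/M$ on a minimum cover and $w_i=0$ elsewhere. This is feasible with zero slacks and costs $2\tau/M^2<\kappa$. So every optimum labels $\mathbf 0$ negative.

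Suppose $\tau>k$, and that a feasible solution of cost at most $\kappa$ labels $\mathbf 0$ negative. Since $\kappa<1$, its slacks are at most $\sqrt\kappa$. For each edge $ij$, the label changes from negative to positive at one step of the path $\mathbf 0,\ M\mathbf e_i,\ M(\mathbf e_i+\mathbf e_j)$. Hence $\max(w_i,w_j)\ge2(1-\sqrt\kappa)/M$. The coordinates this large form a vertex cover, so

$$\kappa\ge\frac{2(k+1)(1-\sqrt\kappa)^2}{M^2},\qquad\text{that is,}\qquad M\ge\sqrt{k+1}\,\bigl(\sqrt\Delta-\sqrt2\bigr).$$

This contradicts $M\le\sqrt{k\Delta}+1$, because $\sqrt\Delta\ge5(k+1)$ gives

$$\bigl(\sqrt{k+1}-\sqrt k\bigr)\sqrt\Delta>\tfrac52\sqrt{k+1}>\sqrt{2(k+1)}+1.$$

So the optimum is unique, labels $\mathbf 0$ positive, and has two support vectors.

Run the supposed algorithm for twice its polynomial time bound, and accept if it stops with $\mathbf 0$ labeled positive. This never accepts when $\tau\le k$, and accepts with probability at least $1/2$ when $\tau>k$. Thus $\mathrm{coNP}\subseteq\mathrm{RP}$. It follows that $\mathrm{NP}\subseteq\mathrm{coRP}\subseteq\mathrm{coNP}\subseteq\mathrm{RP}$, and so $\mathrm{NP}=\mathrm{ZPP}$. $\square$

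## 7. Conclusions and Future Work

A *TSVM* is a violator space because adding constraints without raising the cost can only shrink the set of optima. This fact gives the LP-type axioms and supports Clarkson's method with any exact solver. The running time is governed by the combinatorial dimension. In a non convex problem a basis must exclude every better labeling, so it can be far larger than the support set. It would be useful to identify conditions on the data under which the bases are small.
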